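# Uniqueness of Multi-Commodity Nash Flows Over Time and Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which networks guarantee unique travel times for multi-commodity Nash flows over time. We work in the deterministic queuing model with positive transit times and constant inflow rates on bounded intervals. Cut every origin-destination pair at the nodes visited by all of its paths, and keep the pieces that offer a route choice. We prove that if these pieces cannot be reconnected cyclically by disjoint paths, then all equilibria have the same arrival times. These times are piecewise linear, possibly with infinitely many pieces, and are obtained phase by phase from finite-dimensional thin flows. This covers common origins, common destinations, and series-parallel digraphs with arbitrary origin-destination pairs.

We prove the converse under a regularity condition, which holds if in- and out-degrees are at most two and in all 2-connected two-way networks. Every such reconnection then yields two equilibria with different arrival times, after subdividing arcs and adding commodities without route choice. For two pairs with distinct terminals in a 4-connected two-way network, uniqueness in this sense is equivalent to a planarity condition.

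## 1. Introduction

A traffic model is used to predict travel times. If its equilibria disagree about them, the prediction depends on which equilibrium a simulation happens to find. A planner would therefore like to know in advance whether this can happen in a given road network.

For a single commodity in the deterministic queuing model, it cannot. Particles never overtake each other, so a Nash flow over time can be built in the order of departure, and its arrival times are unique. With several commodities this order is lost. Sering [15] describes how the best route of a particle can depend on flow that departs later, even on flow of its own commodity. His multi-commodity thin flows must therefore treat all particles at once. He recovers a step-by-step construction for a common origin and for a common destination. For the general case he asks whether arrival times are unique and conjectures that they are piecewise linear.

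Uniqueness is known to fail in some networks [7]. In this article we identify the graph structure that is responsible.

**Cyclic dependencies.** Congestion travels forward in time. Influence travels backward only through route choice: a driver who selects a route from $u$ to $w$ reacts to the queues near $w$, and thereby changes the earlier queues near $u$. Suppose that other drivers choose between routes from $u'$ to $w'$. A path from $u$ to $w'$ can carry congestion from the first decision to the second, and a path from $u'$ to $w$ can carry it back. If these two paths meet, both groups could use them as shortcuts, and the loop cannot gain time. If they are disjoint, it can. Our results make this picture precise.

### 1.1. Related work.

**Nash flows over time.** The queuing model goes back to Vickrey [19]. Koch and Skutella [10] introduced thin flows with resetting for a single commodity. Cominetti, Correa and Larré [4] proved existence, also for several commodities, and uniqueness among right-continuous single-commodity equilibria. Olver, Sering and Vargas Koch [14] removed the continuity assumption for constant inflow, building on a potential function of Cominetti, Correa and Olver [5].

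Single-commodity thin flows can be computed efficiently in series-parallel networks [9] and, by a recent result, in all networks [3]. The number of phases can nevertheless be infinite [13]. The reductions for a common origin or destination are due to Sering and Skutella [16]; see also [15].

**Uniqueness for several commodities.** Iryo [7] gave a network with multiple equilibria. Closest to our positive result is the work of Iryo and Smith [8]. They obtain uniqueness in *unidirectional* networks, where a common node potential along the shortest routes orders all vehicles, and they give a further counterexample outside this class. Our fronts relax such potentials, since they have to be tight only where there is a route choice. We derive their existence from a condition on the graph, and we show that this condition is necessary in regular networks.

**Network topology.** For static games with user-specific costs, topological uniqueness criteria were found by Milchtaich [12] for two-terminal networks and by Meunier and Pradeau [11] for rings. Chen, Deng and Wang [2] characterize the single-commodity networks without a Braess paradox over time. Our condition is a variant of the nonpermutability of terminals in the path-counting method of Gessel and Viennot [6].

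### 1.2. Our contribution.

We cut every origin-destination pair into *legs*. A *relinking* is a cyclic reconnection, by disjoint paths, of at least two legs that offer a route choice.

If there is no relinking, arrival times are unique and piecewise linear, with a well-ordered set of breakpoints (Theorem 1). This answers both questions of [15] for these instances. The proof compares an arbitrary equilibrium with a thin flow by an entropy inequality. It combines the entropy method of Bramson [1] for FIFO networks with fixed routing and the rescaling by thin flow labels used in [14].

For regular networks we prove that the criterion is exact, provided that arcs may be subdivided and commodities with only one path may be added (Theorem 2). Neither operation creates a new route choice or affects the criterion.

### 1.3. Outline.

Sections 2 and 3 fix the notation and the model, and Section 4 states the two theorems. Section 5 introduces fronts and their thin flows. We prove uniqueness in Section 6 and the converse in Section 7. Section 8 treats special classes of networks, and Section 9 lists open problems. Three technical proofs are given in the appendix.

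## 2. Notation

Digraphs are finite and loopless, and they may have parallel arcs. Paths and cycles are directed and do not repeat nodes. A *two-way network* arises from an undirected graph by replacing each edge with two opposite arcs. We use the convention $0\log 0=0$.

A function is *right-linear at* $\theta$ if it is affine on $[\theta,\theta+\delta]$ for some $\delta>0$. It is *right-linear* if this holds for every $\theta$. Among continuous nondecreasing functions, this property is preserved by compositions and finite minima. If a right-linear function is affine near $-\infty$, its breakpoints form a well-ordered, and hence countable, set.

## 3. Flow dynamics.

An *instance* consists of a digraph $G=(V,E)$ with transit times $\tau_e>0$ and capacities $\nu_e>0$, and a finite set $J$ of commodities. Commodity $j$ has an origin $s_j$ and a destination $t_j\ne s_j$ reachable from it. It enters at rate $r_j>0$ during a bounded interval $I_j\subset[0,\infty)$. Several commodities may have the same origin-destination pair.

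**Flows over time.** A flow over time splits the rate $r_j$ among the $s_j$-$t_j$-paths, measurably in the departure time. A *particle* is given by its commodity, departure time and path. Sets of particles are measured by their flow volume.

A particle that enters arc $e$ at time $\theta$ proceeds to its next arc at the *exit time* $T_e(\theta)=\theta+\tau_e+q_e(\theta)$. Let $f_e$ be the total rate at which particles enter $e$. The *waiting time* $q_e\geq 0$ is Lipschitz continuous, vanishes on $(-\infty,0]$, and satisfies almost everywhere

$$
T_e'(\theta)=\begin{cases} f_e(\theta)/\nu_e&\text{if } q_e(\theta)>0,\\ \max\{1,f_e(\theta)/\nu_e\}&\text{if } q_e(\theta)=0;\end{cases}\tag{1}
$$

see [15, Lemma 1]. No arc releases flow faster than its capacity, so flow passes every node at a bounded rate. In particular, the particles that pass a given node at a given time form a null set.

**Dynamic equilibria.** Let $T_P$ be the composition of the exit times along a path $P$. The *earliest arrival time* $\ell_{u,v}(\theta)$ is the minimum of $T_P(\theta)$ over all $u$-$v$-paths. Since every $T_e$ is nondecreasing and $T_e(\theta)\ge\theta$, no walk is faster.

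A flow is a *Nash flow over time* if almost every particle of each commodity $j$ reaches $t_j$ at time $\ell_{s_j,t_j}(\theta)$, where $\theta$ is its departure time.

**Lemma 1.** *In a Nash flow over time, almost every particle reaches every node of its path as early as possible. In particular, it takes a fastest path between any two of these nodes.*

The proof is in the appendix. By this lemma our Nash flows use only active arcs, as the arc-based definition in [15] requires. Conversely, an arc-based Nash flow takes our form when the derivatives of its underlying static flows are decomposed into paths. Every instance has a Nash flow over time; see [4] and [15, Theorem 4].

## 4. Legs and relinkings.

**Legs.** The *cut nodes* of a pair $(s,t)$ are the nodes that lie on all $s$-$t$-paths, including $s$ and $t$. All these paths visit them in the same order. A pair $(u,w)$ of consecutive cut nodes is a *leg*, and the $u$-$w$-paths are the *paths of the leg*.

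Paths of different legs of $(s,t)$ can meet only in a cut node that joins the two legs. Any other coincidence would give an $s$-$t$-walk that misses a cut node. Hence the $s$-$t$-paths are exactly the concatenations of one path from each leg.

No inner node lies on all paths of a leg. A leg with only one path is therefore a single arc, and we call it *forced*. Every other leg is a *choice leg*. By Menger's theorem, a choice leg has two internally disjoint paths.

**The split graph.** Replace every node $v$ by two nodes and a *node arc* $v^-v^+$. An original arc $uv$ becomes the *road* $u^+v^-$, and a pair $(u,w)$ becomes $(u^+,w^-)$. Node arcs get transit time $0$ and a capacity so large that they never have a queue. This preserves the Nash flows and the choice legs, and every cycle still has positive transit time.

**Definition 1 (Relinking).** A *relinking* of a set of pairs consists of $k\ge2$ of these pairs $(u_1,w_1),\dots,(u_k,w_k)$ and pairwise node-disjoint paths $Q_1,\dots,Q_k$ in the split graph, where $Q_i$ leads from $u_i^+$ to $w_{i+1}^-$. Indices are taken modulo $k$.

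If no $u_i$ equals any $w_l$, the $Q_i$ are simply node-disjoint paths in $G$.

**Theorem 1.** *Suppose that the choice legs of the commodities of an instance have no relinking. Then all Nash flows over time have the same exit times $T_e$ and the same earliest arrival times $\ell_{u,v}$, and these functions are right-linear.*

For the converse, let $\mathcal D$ be a set of origin-destination pairs in $G$. An *instance over* $(G,\mathcal D)$ is an instance on a subdivision of $G$ in which every commodity has its pair in $\mathcal D$ or has only one path.

We call $(G,\mathcal D)$ *regular* if, for every choice leg $(u,w)$ of a pair in $\mathcal D$, each arc leaving $u$ and each arc entering $w$ lies on a $u$-$w$-path. This holds for every $\mathcal D$ if all in- and out-degrees are at most two. It also holds if $G$ remains strongly connected after deleting any one node, as 2-connected two-way networks do.

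**Theorem 2.** *Let $(G,\mathcal D)$ be regular. The following statements are equivalent.*

*(i) In every instance over $(G,\mathcal D)$, all Nash flows over time have the same arrival times $\ell_{s_j,t_j}(\theta)$ for $j\in J$ and $\theta\in I_j$.*

*(ii) The choice legs of the pairs in $\mathcal D$ have no relinking.*

In Sections 5 to 7 we work in the split graph and omit the superscripts.

## 5. Fronts and thin flows.

The single-commodity construction advances the vector of arrival times of one particle. We replace this vector by a time for each node that is consistent with all choice legs at once.

**Definition 2 (Front).** Let $H$ be a digraph with a nondecreasing map $g_e$ on each arc, and let $\mathcal L$ be a set of node pairs. A node labeling $d$ is *feasible* if $d_v\le g_e(d_u)$ for every arc $e=uv$. Arcs with equality are *tight*. A feasible labeling is a *front* if every pair in $\mathcal L$ is joined by a path of tight arcs.

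The next lemma is the only place where the hypothesis of Theorem 1 is used.

**Lemma 2.** *Let $H$ be a nonempty subgraph of the split graph. Let $\mathcal L$ be a set of pairs without a relinking, each joined by a path in $H$.*

*(i) If $g_e(p)=p+c_e$ with $c_e\geq0$ for all arcs, then there is a front.*

*(ii) Suppose that $H$ is acyclic and that every $g_e$ is continuous and nondecreasing on $[0,\infty)$ with $g_e(0)=0$. Then for every $\varepsilon>0$ there is a front $d\ge0$ with $\max_v d_v=\varepsilon$.*

*Proof of Lemma 2.* In case (i) fix any $\varepsilon>0$. In case (ii) assume first that all $g_e$ are increasing bijections of $\mathbb R$. Write $g_P$ for the composition along a walk $P$. For each $(u,w)\in\mathcal L$ add a *return arc* $wu$. Its map is the inverse of $\min_P g_P$, where $P$ ranges over the $u$-$w$-paths in $H$.

Every cycle $C$ of the enlarged graph satisfies $g_C\ge \mathrm{id}$. Without a return arc this holds by assumption, and with one return arc it holds by the definition of its map. Two or more return arcs are impossible, because deleting them would leave a relinking. The property $g_C\ge\mathrm{id}$ is preserved under composition and under conjugation by increasing bijections. It therefore holds for all closed walks.

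Let $d_v$ be the minimum of $g_P(\varepsilon)$ over all walks $P$ in the enlarged graph that end in $v$, including the empty walk. The minimum is attained by a path. Clearly $d\le\varepsilon$, and $d$ is feasible on all arcs. Feasibility on the return arc of $(u,w)$ gives $d_w\ge g_P(d_u)$ for some $u$-$w$-path $P$ in $H$, so all arcs of $P$ are tight. This proves (i).

In case (ii) all maps fix $0$, so $d\ge0$. Suppose that $d_v<\varepsilon$ for all $v$. Then every node is the end of a walk with $g_P(\varepsilon)<\varepsilon$. Following such walks backwards produces a closed walk with $g_C(\varepsilon)<\varepsilon$, a contradiction.

For general $g_e$ in (ii), apply this to $g_e(p)+\eta p$, extended by the identity to $p<0$. As $\eta\searrow0$, a subsequence of the resulting fronts converges and uses the same tight paths. Its limit is the required front. ∎

**Fronts of a Nash flow.** These are the fronts $z$ of the split graph for the maps $T_e$ and the set of all choice legs. We allow $z_v=\infty$ and put $T_e(\infty)=\infty$. A leg is *tight* if it has a tight path, so only forced legs can fail to be tight.

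**Lemma 3.** *Let $z$ be a feasible labeling for the exit times of a Nash flow over time.*

*(i) A particle that passes $u$ at or after time $z_u$ passes each later node $v$ at or after time $z_v$.*

*(ii) Almost every particle that begins a tight leg $(u,w)$ by time $z_u$ passes each node $v$ on its way from $u$ to $w$ strictly before time $z_v$.*

*Proof of Lemma 3.* Part (i) follows from feasibility and the monotonicity of the $T_e$. For (ii), the tight path and Lemma 1 show that the particle reaches $w$ by time $z_w$. If it passes some $v$ at or after $z_v$, then by (i) it reaches $w$ exactly at time $z_w$. Such particles form a null set. ∎

We call $z$ *settled* if it is a front of every Nash flow and the following holds for every arc $e=uv$: all Nash flows have the same $T_e$ up to time $z_u$, and $T_e$ is right-linear at every $\theta<z_u$.

For the rest of this section, let $z$ be settled and let $W=\{v: z_v<\infty\}$ be nonempty. No arc leaves $W$, and the tight arcs in $W$ form an acyclic graph. A choice leg has both ends or neither end in $W$. An arc $e=uv$ in $W$ is *resetting* if $q_e(z_u)>0$.

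**Streams.** Cut the sequence of legs of each commodity behind every leg that is not tight. The nonempty pieces are the *streams*. We write $v_0,v_1,\dots$ for the cut nodes of a stream and call $(v_i,v_{i+1})$ its leg $i$. All its legs, except possibly the last, are tight. A stream is fed by an origin or by flow that has already entered a non-tight arc, so its next inflow is known.

**Lemma 4.** *For every stream with $v_0\in W$ there are $r\ge0$ and $\delta>0$ such that, in every Nash flow over time, its commodity passes $v_0$ at the constant rate $r$ during $[z_{v_0},z_{v_0}+\delta]$.*

The proof, given in the appendix, reads off $r$ and $\delta$ from the exit times up to the front.

**Definition 3 (Thin flow at a front).** Consider the following data:

- a nonzero vector $\lambda\in[0,\infty)^W$;
- for each choice leg in $W$, a probability distribution $\pi$ on its tight paths;
- for each stream starting in $W$, an amount $y_i\ge0$ for each of its legs.

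Send each amount along its leg, split according to $\pi$ in the case of a choice leg. Let $x_e$ be the resulting total on an arc $e=uv$ in $W$, and put

$$
\rho_e=\begin{cases}x_e/\nu_e&\text{if $e$ is resetting,}\\ \max\{\lambda_u,x_e/\nu_e\}&\text{otherwise.}\end{cases}
$$

These data form a *thin flow at $z$* if the following conditions hold.

- **(TF1)** $y_0=r\lambda_{v_0}$ for every stream.
- **(TF2)** $y_{i+1}=y_i$ if leg $i$ is a choice leg, and $y_{i+1}=y_i\lambda_v/\rho_e$ if it is a tight forced arc $e=uv$. Here $0/0=0$.
- **(TF3)** $\lambda_v\le\rho_e$ for every tight arc $e=uv$, with equality on all paths in the support of any $\pi$.

The label $\lambda_v$ is the speed at which the front advances at $v$. The factor in (TF2) accounts for flow on an arc that ceases to be tight: only part of it reaches the head before the advancing front.

We will need the implication

$$
\lambda_u=0\quad\Longrightarrow\quad x_e=\rho_e=0\ \text{ for all arcs $e$ leaving $u$.}\tag{2}
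$$

Indeed, amounts that start at $u$ vanish by (TF1), and amounts passed on by a forced arc vanish by (TF2). All other amounts arrive on arcs $e'$ with equality in (TF3), and there $x_{e'}\le\nu_{e'}\lambda_u=0$.

**Lemma 5.** *If the choice legs have no relinking, there is a thin flow at $z$.*

*Proof of Lemma 5.* We first determine slopes for the exit times and only afterwards the labels. Fix $\eta\in(0,1)$. Put $\eta_e=\eta$ for resetting arcs and $\eta_e=1$ otherwise. Let $C$ be the sum of all capacities and all stream rates, and let $M>\max\{1,C/\min_e\nu_e\}$.

Given slopes $\alpha_e\in[\eta,M]$ and distributions $\pi$, start each stream with its rate $r$. Split it according to $\pi$ in each choice leg, and divide each rate by $\alpha_e$ when it passes $e$. Let $\bar f_e$ be the total rate entering $e$. It is continuous in $(\alpha,\pi)$. By Kakutani's fixed point theorem there is a pair $(\alpha,\pi)$ such that

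$$\alpha_e=\min\{M,\max\{\eta_e,\bar f_e/\nu_e\}\}$$

and every $\pi$ is supported on tight paths that minimize $\prod_e\alpha_e$. Induction along the acyclic graph of tight arcs gives $\bar f_e\le C$, then $\alpha_e<M$, and then $\bar f_e/\alpha_e\le\nu_e$. So the bound $M$ is never attained.

Apply Lemma 2(ii) to the tight arcs in $W$ with $g_e(p)=\alpha_ep$. We obtain $\lambda\geq 0$ with $\max_v\lambda_v=1$ and $\lambda_v\le\alpha_e\lambda_u$. Equality holds along some path of each choice leg, and hence along all of its minimizing paths.

Let $y_i$ be $\lambda_{v_i}$ times the rate of the stream at $v_i$. Then $x_e=\lambda_u\bar f_e$. Put

$$\rho^\eta_e=\alpha_e\lambda_u=\max\{\eta_e\lambda_u,x_e/\nu_e\}.$$

With $\rho^\eta$ in place of $\rho$, conditions (TF1), (TF3) and the first part of (TF2) hold. On tight forced arcs we have $y_{i+1}\rho_e^\eta=y_i\lambda_v$ and $y_{i+1}\le y_i$.

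The triples $(\lambda,\pi,y)$ are bounded, and all these relations persist in a limit point for $\eta\searrow0$. If $\rho_e=0$ on a forced arc in the limit, then $y_i=0$ and therefore $y_{i+1}=0$. So the limit is a thin flow. ∎

## 6. Uniqueness of multi-commodity Nash flows over time.

We now show that every Nash flow follows any given thin flow for a while. Put $\lambda_v=0$ outside $W$, and choose $\varepsilon>0$ so small that

- **(E1)** $\varepsilon\lambda_{v_0}\le\delta$ for every stream in Lemma 4;
- **(E2)** $z_v+\varepsilon\lambda_v<T_e(z_u)$ for every non-tight arc $e=uv$;
- **(E3)** $\varepsilon\lambda_u<q_e(z_u)$ for every resetting arc $e=uv$.

This choice does not depend on the Nash flow.

**Proposition 1.** *Suppose that the choice legs have no relinking. Let $z$ be settled, and take a thin flow at $z$ and $\varepsilon$ as above. Then every Nash flow over time satisfies*

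$$
T_e(z_u+\lambda_up)=T_e(z_u)+\rho_ep\qquad\text{for all $e=uv$ in $W$ and } p\in[0,\varepsilon].\tag{3}
$$

*Moreover, $z+\varepsilon\lambda$ is settled.*

*Proof of Proposition 1.* Fix a Nash flow. Null sets of particles are ignored throughout.

**Step 1: Local times.** Let $S=\{v:\lambda_v>0\}$, and let $H$ be the graph on $S$ formed by the tight arcs. By (2) and (TF3), no tight arc enters $S$. So a choice leg that ends in $S$ has all its tight paths in $H$. We call these legs *inner*.

At a node $v\in S$, we call $p$ the *local time* of the moment $z_v+\lambda_vp$. For $e=uv\in H$ put

$$
g_e(p)=\frac{T_e(z_u+\lambda_up)-z_v}{\rho_e},\qquad \kappa_e=\frac{\rho_e}{\lambda_v}\ge1 .
$$

A particle entering $e$ at local time $p$ reaches $v$ at local time $\kappa_eg_e(p)$. Our aim is to show that $g_e(p)=p$.

A *local front* is a front $d\in[0,\varepsilon]^S$ of $H$ for the maps $\kappa_eg_e$ and the inner legs. The local fronts form a compact set containing $0$. Choose one that maximizes $\sum_vd_v$. Put $D_v=z_v+\lambda_vd_v$ on $S$ and $D_v=z_v$ elsewhere. By (E2), and since no tight arc enters $S$, the labeling $D$ is feasible on the whole split graph. All inner legs are tight for $D$.

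**Step 2: The flow between $z$ and $D$.** Call a stream *live* if $y_0>0$. For a live stream, let $n$ be maximal such that legs $0,\dots,n-1$ are tight for $z$ and $v_0,\dots,v_n\in S$. If the stream ends in $v_n$, define $y_n$ by (TF2). Then $y_0,\dots,y_n>0$. A choice leg with a positive amount ends in $S$ by (TF3). So leg $n$, if it exists, is a forced arc outside $H$. All later amounts vanish, as do the amounts of streams that are not live.

Consider a particle that enters an arc at a node $u$ during $(z_u,D_u)$. By Lemma 3(ii) for $z$, it passed the start $v_0$ of its current stream after $z_{v_0}$. By Lemma 3(i) for $z$ and for $D$, it passed every node $v$ from $v_0$ to $u$ during $[z_v,D_v)$. These nodes therefore lie in $S$, and the stream is live by (E1).

If the current leg of the particle is a choice leg, it is inner. By Lemma 3(ii) for $D$, the particle then stays in the intervals $[z_v,D_v)$ until the end of the leg. By (E2) it uses only arcs of $H$ in this leg.

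Number the particles of a live stream by $\phi\in[0,y_0\varepsilon]$, so that they pass $v_0$ at local time $p_0(\phi)=\phi/y_0$. By Lemma 1, their local time at $v_i$ is a function $p_i(\phi)$ that does not depend on their path. It is Lipschitz, and $p_i(0)=0$. Its derivative is bounded away from zero, because flow passes $v_i$ at a bounded rate.

Define $\phi_i$ by $p_i(\phi_i)=d_{v_i}$. Feasibility of $D$ gives $p_{i+1}(\phi_i)\ge d_{v_{i+1}}$, with equality for choice legs. So these numbers exist, and $\phi_0\ge\dots\ge\phi_n$. The particles that enter the arcs of leg $i$ between $z$ and $D$ are exactly those with $\phi<\phi_i$.

We now estimate the quantity

$$
\mathcal E=\sum_{e=uv\in H}\int_0^{d_u}m_e(p)\log g_e'(p)\,\mathrm dp,\qquad m_e(p)=\lambda_uf_e(z_u+\lambda_up),
$$

first arc by arc and then particle by particle.

**Step 3: A lower bound from the queues.** Where the waiting time is positive, (1) gives $m_e=\nu_e\rho_eg_e'$. By (E3), it can vanish only on non-resetting arcs. Almost everywhere on the set where it vanishes we have $T_e'=1$ and $f_e\le\nu_e$. There, $g_e'=\lambda_u/\rho_e\le1$ and $m_e\le\nu_e\rho_eg_e'$.

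In both cases the integrand is bounded, and $m_e\log g_e'\ge\nu_e\rho_e\,g_e'\log g_e'$. Let $\psi(t)=t\log t-t+1$, which is nonnegative and vanishes only at $t=1$. Then

$$
\int_0^{d_u}m_e\log g_e'\ \ge\ \nu_e\rho_e\bigl(g_e(d_u)-d_u\bigr)+\nu_e\rho_e\int_0^{d_u}\psi(g_e').
$$

We always have $x_e\le\nu_e\rho_e$. If this inequality is strict, then $e$ is non-resetting and $\rho_e=\lambda_u$, which implies $g_e(d_u)\ge d_u$. Consequently,

$$
\mathcal E\ \ge\ \sum_{e=uv\in H}x_e\bigl(g_e(d_u)-d_u\bigr)+\sum_{e=uv\in H}\nu_e\rho_e\int_0^{d_u}\psi(g_e').\tag{4}
$$

**Step 4: An upper bound from the particles.** In $\mathcal E$, a particle contributes $\log g_e'$ for each arc $e\in H$ that it enters between $z$ and $D$. Fix a live stream and a leg $i<n$.

Among the particles with $\phi<\phi_i$, consider those that take a given path $P$ in this leg. For them, $p_{i+1}$ equals $p_i$ followed by the maps $\kappa_eg_e$ along $P$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Since inflow rates are bounded, almost every particle enters each arc at a point where $g_e$ is differentiable. The chain rule and (TF2) therefore give

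$$
\sum_{e\in P}\log g_e'=\log\frac{p_{i+1}'}{p_i'}-\sum_{e\in P}\log\kappa_e\ \le\ \mu_{i+1}-\mu_i,\qquad\text{where }\mu_i=\log(y_ip_i').
$$

Here we use $y_{i+1}=y_i/\kappa_e$ for a forced arc, and $y_{i+1}=y_i$ and $\kappa_e\ge1$ for a choice leg.

Put $\Gamma_i(\phi)=y_ip_i(\phi)-\phi$. Then $\mu_i\le\Gamma_i'$, because $\log t\le t-1$. Also $\mu_0=\Gamma_0=0$ and $\Gamma_i(0)=0$. Let $\bar\phi_i=\phi_i$ for $i<n$ and $\bar\phi_n=0$. The contribution of the stream to $\mathcal E$ is at most

$$
\begin{aligned}
\sum_{i<n}\int_0^{\phi_i}(\mu_{i+1}-\mu_i)&=\sum_{i<n}\int_{\bar\phi_{i+1}}^{\bar\phi_i}\mu_{i+1}
\ \le\ \sum_{i<n}\bigl(\Gamma_{i+1}(\bar\phi_i)-\Gamma_{i+1}(\bar\phi_{i+1})\bigr)\\
&=\sum_{i<n}\bigl(\Gamma_{i+1}(\phi_i)-\Gamma_i(\phi_i)\bigr)
=\sum_{i<n}\bigl(y_{i+1}p_{i+1}(\phi_i)-y_id_{v_i}\bigr).
\end{aligned}
$$

If leg $i$ is a forced arc $e=uv$, its summand equals $y_i(g_e(d_u)-d_u)$. If it is a choice leg, its summand equals $y_i(d_{v_{i+1}}-d_{v_i})$. On the paths in the support of $\pi$ we have $\kappa_e=1$ and hence $d_v\le g_e(d_u)$. So this summand is at most

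$$y_i\sum_P\pi(P)\sum_{e=uv\in P}\bigl(g_e(d_u)-d_u\bigr).$$

Adding over all live streams yields

$$
\mathcal E\le\sum_{e=uv\in H}x_e\bigl(g_e(d_u)-d_u\bigr).\tag{5}
$$

By (4) and (5), all integrals of $\psi(g_e')$ vanish. Thus $g_e(p)=p$ on $[0,d_u]$ for every $e=uv\in H$.

**Step 5: The local front reaches $\varepsilon$.** The feasibility of $d$ now reads $d_v\le\kappa_ed_u$. For an inner leg $(u,w)$, a path in the support of $\pi$ gives $d_w\le d_u$. On the other hand, $d$ does not decrease along arcs that are tight for $d$. So $d$ is constant on every $d$-tight path of an inner leg.

Let $b=\min_vd_v$ and $U=\{v\in S:d_v=b\}$, and suppose that $b<\varepsilon$. No $d$-tight arc enters $U$. Apply Lemma 2(ii) to the $d$-tight arcs within $U$, the inner legs within $U$, and the maps $p\mapsto\kappa_eg_e(b+p)-b$. This gives an arbitrarily small nonzero front on $U$, which we add to $d$.

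Arcs that were not tight remain feasible because the change is small. Arcs leaving $U$ remain feasible by monotonicity. The tight paths of the inner legs outside $U$ are unaffected. We have found a larger local front, a contradiction. Hence $d_v=\varepsilon$ on $S$, and (3) holds on $H$.

**Step 6: The remaining arcs.** Every constant vector with value in $[0,\varepsilon]$ is now a local front. So inner legs preserve local time in this range, while a forced arc in $H$ multiplies it by $\kappa_e$. It follows that $p_i(\phi)=\phi/y_i$ for $\phi\le\phi_i$.

Let $e=uv\notin H$ with $u\in S$. By Step 2, its inflow during $(z_u,D_u)$ comes from the live streams whose leg $n$ is $e$. Each of them arrives at rate $y_n/\lambda_u$, so $f_e=x_e/\lambda_u$ on this interval. Now (1) and (E3) give (3). For $u\in W\setminus S$, equation (3) follows from (2).

Finally, (3), (TF3) and (E2) show that $z+\varepsilon\lambda$ is feasible and that the paths in the supports of the $\pi$ remain tight. As the Nash flow was arbitrary, $z+\varepsilon\lambda$ is settled. ∎

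*Proof of Theorem 1.* Lemma 2(i) gives a front for the maps $p\mapsto p+\tau_e$. Shift it so that all its entries are negative. It is then settled, because there are no queues before time $0$.

The front conditions are closed under coordinatewise limits, and the $T_e$ are continuous. So the supremum of a chain of settled fronts is settled. By Zorn's lemma there is a maximal settled front $z$. If it had a finite entry, Lemma 5 and Proposition 1 would produce a larger one. Hence $z_v=\infty$ for all $v$. The $T_e$ are therefore unique and right-linear, and so are the $\ell_{u,v}$. ∎

**Remark 1.** The proof extends the phase-by-phase construction of [10]. One solves the finite system (TF1)–(TF3), extends the exit times by (3), and repeats, passing to the limit whenever phases accumulate. Finitely many phases cannot be expected in general, even for one commodity [13].

## 7. Multiple equilibria from a relinking.

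Let $(G,\mathcal D)$ be regular, and take a relinking of its choice legs with minimal $k$. Let $a_i$ be the first arc of $Q_i$ and $c_i$ the last arc of $Q_{i-1}$. Thus $a_i$ leaves $u_i$ and $c_i$ enters $w_i$.

We will send a pulse of flow through each leg $(u_i,w_i)$. Its choice is recorded on $a_i$ and transmitted along $Q_i$ to $c_{i+1}$, where it determines the choice of the next pulse. Pulse $k$ starts first and arrives last, which closes the loop. The next lemma, proved in the appendix, lets us delay this pulse without delaying the others.

**Lemma 6.** *There is a node set $R$ that contains $Q_k$, is disjoint from $Q_1,\dots,Q_{k-1}$, and has the following property. For each $i$ there are two internally disjoint $u_i$-$w_i$-paths $A_i$ and $B_i$ with $a_i\in A_i$ and $c_i\in A_i\cup B_i$. For $i<k$ they use no arc leaving $R$. Each of $A_k$ and $B_k$ uses exactly one such arc.*

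**The network.** Subdivide every road into nine arcs of capacity $1$: a first arc, a *gate*, six *counters*, and a last arc. Give these arcs positive transit times whose sum over the whole network is at most $1$. The first counter on $a_i$ is the *register* of leg $i$, and the last counter on $c_i$ is its *sensor*.

For a large $\Delta$, add $k\Delta$ to the transit time of every node arc leaving $R$ and of the first arc of every road leaving $R$. We call these arcs *long*. No $Q_i$ contains a long arc. At the end, the transit time of a node arc can be moved to the last arcs of the roads entering that node. This only adds a constant to the arrival times of flow that ends there, and it yields an instance on a subdivision of $G$.

A *helper* is a commodity that starts at the tail of a gate or counter. It ends at the head of the same arc, or at the head of a later counter on the same road or on a directly following road. Its terminals are subdivision nodes, so it has only one path. Since capacities are $1$, waiting times equal queue lengths.

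**Lemma 7.** *Suppose that at time $t$ the register on $a_i$ has a queue of either $0$ or $100$, that $Q_i$ has no other queue, and that no other flow enters its arcs afterwards. There is a constant $\Delta_0$ such that for every $t'\ge t+\Delta_0$ we can add helpers on $Q_i$, the same in both cases, with the following effect.*

*At time $t'$ the sensor on $c_{i+1}$ has a queue of $388$ in one case and of $0$ in the other, and either assignment can be prescribed. No helper enters after $t'$, and after $t+\Delta_0$ helpers use only the sensor.*

*Proof of Lemma 7.* Transit times only cause fixed offsets, which we omit. We say that a counter *stores $d$* at time $\theta$ if its queue is then $d$ in one case and $0$ in the other, and no flow arrives from upstream during $(\theta,\theta+1)$. The register stores $100$ at time $t$.

Into such a counter, inject several helpers one after another during $[\theta,\theta+1]$, at a common rate of at least $1$. They leave consecutively at rate $1$, starting at time $\theta$ or $\theta+d$. Some of them end there and serve as gaps. The others, called *trains*, continue to a later counter and end at its head. We can thus emit trains of any lengths and with any gaps. Each train arrives during its *early interval* if the queue was $0$, and during its *late interval*, which is $d$ later, otherwise.

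At the receiving counter we inject a single-arc helper at rate $1$ during a time *window*. If the counter has no queue when the window begins, its queue at the end equals the train volume that arrived within the window. We use this in two ways.

*Copying.* Emit one train of length $d$. Let the window begin with its late interval and end at any time from the end of that interval on. The receiving counter stores $d$.

*Doubling.* Emit two trains of length $d-1$, far apart. At the next counter, use as windows the early interval of one train and the late interval of the other. At the end of each window this counter stores $d-1$, and the queue is positive in opposite cases. After each window, emit one train of length $d-2$. We make the original gap so large that the first of these two operations is completely over before the second begins.

Of the two new trains, one is late exactly when the other is early. At a third counter, let the window run from the start of the late interval of the first train to the end of the early interval of the second. This window contains both trains or neither, and nothing arrives in the following time unit. So the third counter stores $2d-4$. Exchanging the roles of the early and late windows at the middle counter exchanges the two cases.

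Now copy the register from road to road, up to the first counter on $c_{i+1}$. If $Q_i$ is a single road, there is nothing to copy. Use the next four counters to double twice, from $100$ to $196$ and then to $388$, with the prescribed assignment. Finally, copy to the sensor with a window ending at $t'$. ∎

*Proof of Theorem 2.* The choice legs of an instance over $(G,\mathcal D)$ are among those of $\mathcal D$, and subdividing arcs creates no relinking. So (ii) implies (i) by Theorem 1.

For the converse, we complete the instance above. Let $\Delta\ge\Delta_0+501$, with $\Delta_0$ valid for all $Q_i$. For $m\in\mathbb Z$, call $[m\Delta-1,m\Delta+500]$ *slot $m$*. Put $\sigma_i=i\Delta$ for $i<k$ and $\sigma_k=0$. A final shift makes all times nonnegative.

**Pulses.** For each $i$, take a pair in $\mathcal D$ that has the leg $(u_i,w_i)$. *Pulse $i$* is a commodity with this pair, rate $1$ and volume $100$. It is timed to reach $u_i$ during $[\sigma_i,\sigma_i+100]$ along a path of minimal transit time. We let it follow such a path to $u_i$, then $A_i$ or $B_i$, and then a path of minimal transit time to its destination. Let $X_i$ be the one of $A_i,B_i$ that contains $c_i$, and let $Y_i$ be the other.

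**Helpers.** To *close a gate for $h$* in slot $m$ means to inject $h+1$ units during $[m\Delta-1,m\Delta]$. A particle entering this gate from time $m\Delta$ on then leaves no earlier than $m\Delta+h$. We add the following helpers for each $i\in\{1,\dots,k\}$.

1. In slot $i$, close for $380$ the gate of every road that lies on a $u_i$-$w_i$-path but not on $A_i$ or $B_i$. For $i=k$, do this in slot $0$ as well.
2. In slot $i$, close the gate on the last road of $Y_i$ for $210$.
3. Feed the register on $a_i$ at rate $1$ during $[\sigma_i,\sigma_i+500]$. Its final queue is $100$ if pulse $i$ takes $A_i$, and $0$ if it takes $B_i$.
4. Apply Lemma 7 with $t=\sigma_i+500$ and $t'=\sigma_i+\Delta$. If $X_{i+1}=A_{i+1}$, let the sensor be empty exactly when pulse $i$ takes $A_i$. Otherwise, let it be empty exactly when pulse $i$ takes $B_i$.

Consider two flows: in the first every pulse $i$ takes $A_i$, and in the second every pulse $i$ takes $B_i$. By rule 4, in both flows pulse $i$ takes $X_i$ if its sensor is empty at time $i\Delta$, and $Y_i$ otherwise.

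**No further interactions.** By the time bounds below, pulse $i$ enters arcs only in slots congruent to $i$ modulo $k$. So different pulses never meet. The transmissions of Lemma 7 take place between the slots, apart from the final queue on the sensor.

The only helpers present in the slots of pulse $i$ are on roads of its leg $(u_i,w_i)$. The parts of its path before $u_i$ and after $w_i$ avoid these roads. As the pulse has rate at most $1$, it does not wait on these parts, and they are fastest possible. It remains to check the leg itself.

**The Nash condition.** We measure arrival times at $w_i$ relative to $i\Delta$. Note that $A_k$ and $B_k$ each contain one long arc. It comes after the register and before the gate and the counters of the last road.

Every $u_i$-$w_i$-path other than $A_i$ and $B_i$ passes a gate closed by rule 1, and so arrives at $380$ or later. For $i=k$ this holds because the path contains a long arc. If it contains only one, the gate is closed whether it comes before or after that arc. If it contains two, it is later still.

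Suppose that the sensor is empty. A particle on $X_i$ starts the leg at most $100$ after $\sigma_i$ and waits at most $100$ at the register, so it arrives by $201$. On $Y_i$ it would arrive at $210$ or later.

Suppose instead that the sensor has a queue of $388$. On $Y_i$ the whole pulse reaches the last gate by $201$, has left its queue by $310$, and arrives by $311$. On $X_i$ a particle would arrive at $388$ or later.

Hence both flows are Nash flows over time. Each pulse reaches $w_i$ by $201$ in one of them and not before $210$ in the other. Its arrival times at the destination therefore differ, and (i) fails. ∎

## 8. Common terminals, series-parallel and planar networks.

**Corollary 1.** *The conclusions of Theorem 1 hold in each of the following cases.*

*(i) The origin-destination pairs themselves have no relinking. This includes a common origin and a common destination.*

*(ii) $G$ is drawn without crossings in a disc, and the origin-destination pairs $(s_1,t_1),\dots,(s_n,t_n)$ have distinct terminals that appear on its boundary in the order $s_1,\dots,s_n,t_n,\dots,t_1$.*

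*(iii) $G$ is a subgraph of a two-terminal series-parallel digraph, and the origin-destination pairs are arbitrary.*

*Proof of Corollary 1.* (i) Suppose that the choice legs have a relinking. Give the arcs of the $Q_i$ length $0$ and all other arcs of the split graph length $1$. Lemma 2(i) gives a front $d$ for the origin-destination pairs. Its tight paths contain a tight path for each leg. Since $u_i^+$ and $w_i^-$ lie on different paths of the relinking, we get $d_{w_i^-}\ge d_{u_i^+}+1$. Feasibility along $Q_i$ gives $d_{w_{i+1}^-}\le d_{u_i^+}$. Summing over $i$ yields a contradiction.

(ii) Every nontrivial permutation has an inversion, and the two corresponding paths meet in the disc. So (i) applies.

(iii) We may assume that $G$ is series-parallel with terminals $s$ and $t$. To its split graph add a return arc $w^-u^+$ for every pair $(u,w)$ joined by two internally disjoint paths. We show three statements by induction:

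- no $s^+$-$t^-$-path uses a return arc;
- every $t^-$-$s^+$-path is a single return arc;
- every cycle contains at most one return arc.

They are clear for a single arc. In a series composition, no arc leads from the second part back to the first, so they carry over. In a parallel composition, the only possible new return arc is $t^-s^+$. Every other path between $s^+$ and $t^-$ stays in one part. A cycle that is not contained in one part consists of an $s^+$-$t^-$-path and a $t^-$-$s^+$-path. This completes the induction.

A relinking of choice legs would give a cycle with $k\ge2$ return arcs, so there is none. ∎

In well-connected two-way networks, the planar case is the only one in which two pairs have guaranteed uniqueness.

**Corollary 2.** *Let $G$ be a 4-connected two-way network, and let $\mathcal D=\{(s_1,t_1),(s_2,t_2)\}$ have four distinct terminals. Arrival times are unique in all instances over $(G,\mathcal D)$ if and only if $G$ has a planar drawing with $s_1,s_2,t_2,t_1$ on one face in this cyclic order.*

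*Proof of Corollary 2.* The pair $(G,\mathcal D)$ is regular, and both origin-destination pairs are choice legs. By Theorem 2, uniqueness fails exactly if there are disjoint $s_1$-$t_2$- and $s_2$-$t_1$-paths. By the two paths theorem [17, 18], a 4-connected graph contains such paths if and only if it has no drawing of the stated kind. ∎

## 9. Conclusion and further research.

Uniqueness and the phase structure of Nash flows over time do not need a global order of the particles. It suffices to synchronize the parts of the trips on which routes are chosen, and this is possible whenever these parts have no relinking. In regular networks, every relinking can be turned into a self-confirming route choice by subdividing arcs and adding traffic without route choice.

**Open problems.** Regularity cannot simply be dropped from Theorem 2. Take two parallel arcs from $u_1$ to $w_1$, two from $u_2$ to $w_2$, and the arcs $u_1w_2$ and $u_2w_1$. The legs $(u_1,w_1)$ and $(u_2,w_2)$ have a relinking, but every instance falls apart into independent series-parallel ones. An exact criterion for all digraphs remains to be found.

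We also do not know whether every relinking in a regular network permits an equilibrium that is not right-linear. Finally, it is open whether the thin flows of Definition 3 can be computed efficiently, as they can for a single commodity [3].

## Appendix. Technical proofs.

*Proof of Lemma 1.* Consider a particle that reaches its destination as early as possible. Suppose that it passes $v$ at time $\theta$, although it could be there at time $\theta'<\theta$. Let $P$ be the rest of its path. Then $T_P(\theta')=T_P(\theta)$, so its arrival time is a value that $T_P$ takes on a nondegenerate interval. Over all paths $P$ there are only countably many such values. The particles arriving at any one of them form a null set. ∎

*Proof of Lemma 4.* If $v_0$ is the origin $s$ of the commodity $j$, the claim is clear. Otherwise $v_0$ is the head of a non-tight forced arc $e=uv_0$, and $\ell_{s,v_0}=T_e\circ\ell_{s,u}$.

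Suppose that $\ell_{s,v_0}(\xi)<T_e(z_u)$. Then $\ell_{s,u}(\xi)<z_u$. By feasibility, a path that reaches $u$ before $z_u$ passes each earlier node $v$ before $z_v$. Hence the function $\min\{\ell_{s,v_0},T_e(z_u)\}$ is determined by the exit times up to the front. It is the same in all Nash flows, and it is right-linear wherever its value is below $T_e(z_u)$.

Let $\xi(\theta)=\max\{\xi:\ell_{s,v_0}(\xi)\le\theta\}$. Since $z_{v_0}<T_e(z_u)$, the function $\ell_{s,v_0}$ has an affine piece starting at $\xi(z_{v_0})$ that is common to all Nash flows. Its slope is positive by the maximality of $\xi(z_{v_0})$. So $\xi(\cdot)$ is affine on a common interval starting at $z_{v_0}$.

By Lemma 1, the volume of commodity $j$ that passes $v_0$ by time $\theta$ is $r_j$ times the length of $I_j\cap(-\infty,\xi(\theta)]$. This is affine on a possibly shorter interval starting at $z_{v_0}$. ∎

*Proof of Lemma 6.* Let $R$ be the set of nodes on $u_k$-$w_1$-walks that avoid $Q_1,\dots,Q_{k-1}$. Let $V_i$ be the node set of $Q_i$ for $i<k$, and let $V_k=R$. Within $V_i$, every node is reachable from $u_i$ and can reach $w_{i+1}$. We use two facts.

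(a) A walk between two nodes of $R$ that avoids $V_1,\dots,V_{k-1}$ stays in $R$. This follows from the definition of $R$.

(b) If a path leads from $V_i$ to $V_l$ with $l\ne i$ and has no inner node in $V_1\cup\dots\cup V_k$, then $l=i-1$. Indeed, it extends within $V_i$ and $V_l$ to a $u_i$-$w_{l+1}$-path. If $l\ne i-1$, this path and $Q_{l+1},\dots,Q_{i-1}$ relink the legs $l+1,\dots,i$. Their number is between $2$ and $k-1$, which contradicts the minimality of $k$.

For $i<k$, let $H_i$ be the split graph without the arcs leaving $R$. Let $H_k$ be the split graph without the arcs entering $R$. Every $u_k$-$w_k$-path in $H_k$ leaves $R$ exactly once. So it suffices to find $A_i$ and $B_i$ in $H_i$.

From any $u_i$-$w_i$-path $P$ we derive two further $u_i$-$w_i$-paths.

- The path $P^{\to}$ follows $P$ up to its first node in some $V_l$ with $l\ne i$. By (b) this node is in $V_{i-1}$, and $P^\to$ continues within $V_{i-1}$ to $w_i$.
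- The path $P^{\leftarrow}$ follows $P$ from its last node in some $V_l$ with $l\neq i-1$. By (b) this node is in $V_i$, and $P^\leftarrow$ reaches it from $u_i$ within $V_i$.

Both paths lie in $H_i$. For $1<i<k$ they avoid $R$. For $i=1$ they never leave $R$, and for $i=k$ they never return to $R$, by (a).

No inner node $v$ lies on all $u_i$-$w_i$-paths in $H_i$. To see this, take a path $P$ of the leg that avoids $v$. Since $V_i$ and $V_{i-1}$ are disjoint, one of $P^\to$ and $P^\leftarrow$ avoids $v$ as well.

By regularity, some path $P$ of the leg starts with $a_i$, and then so does $P^\to$. Likewise, some path $\tilde P$ ends with $c_i$, and then so does $\tilde P^\leftarrow$. Both have inner nodes, because $Q_i$ and $Q_{i-1}$ are disjoint. If $P^\to$ and $\tilde P^\leftarrow$ are internally disjoint, we are done.

Otherwise they combine to one path in $H_i$ that starts with $a_i$ and ends with $c_i$. Regard it as a flow of value $1$, with unit capacities on all arcs and inner nodes of $H_i$. By the previous paragraphs there is no cut of capacity $1$, so there is an augmenting path. This path neither enters $u_i$ nor leaves $w_i$. After augmenting, $a_i$ and $c_i$ therefore still carry flow, and decomposing the flow gives $A_i$ and $B_i$. ∎
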